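# A Cubic Mistake Bound for Online Strategic Classification with Arbitrary Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On data of radius $R$ and margin $\gamma$, the Perceptron makes at most $R^2/\gamma^2$ mistakes, and on inseparable data it also pays a constant times the hinge loss. Suppose that the examples are agents who can move a distance of up to $\alpha$ in order to be accepted. Comparable guarantees are then known only under restrictions on the cost, the target or the margin, and Ahmadi et al. (2021) left open a bound in terms of the hinge loss $H$ of the unmanipulated points. We show that for every known convex cost and $\gamma\le\alpha\le R$, a deterministic learner makes $O\big(\frac{\alpha}{\gamma}\big(H+\frac{R^2}{\gamma^2}\log\frac{2\alpha}{\gamma}\big)\big)$ mistakes, whatever the dimension and the horizon. A simple randomized Perceptron attains the same bound against an adversary who sees its classifier. The bound is optimal up to the logarithm: under the plain $\ell_1$ cost, even separable data can force $\Omega(\alpha R^2/\gamma^3)$ mistakes.

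## 1 INTRODUCTION

People who are evaluated by a published rule often change their features in order to pass it (Hardt et al., 2016). In the online version of this problem, a learner posts a linear classifier and an agent moves across its boundary if doing so is cheap enough. The learner then sees the reported features and the true label. Ahmadi et al. (2021) showed that the Perceptron can cycle forever in this model, and they repaired it for separable data under Euclidean and weighted $\ell_1$ costs.

Their repair needs the agents' direction of movement to have a nonnegative inner product with the unknown target. For the Euclidean cost this follows by induction from separability, and for $\ell_1$ costs it comes from knowing the signs of the target. One outlier can break the induction, and they posed the inseparable case as an open problem. For costs whose unit ball has flat faces, such as $\ell_1$ and $\ell_\infty$, there is a difficulty even without outliers. Agents move toward a vertex of the ball, and the learner may not know a single vertex that agrees with the target.

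In this work, we handle both difficulties for every convex cost. Let $H(u)$ be the total hinge loss of a vector $u$ on the unmanipulated points, and let $\|u\|\le B=1/\gamma$. For $\alpha B\ge1$ we obtain
$$O\Big(\alpha B\,\big(H(u)+R^2B^2\log(2\alpha B)\big)\Big)$$
mistakes in two ways. Theorem 1 gives a randomized Perceptron that takes nearly linear time per round for weighted $\ell_1$ and $\ell_\infty$ costs. Theorem 2 gives a deterministic learner, which is not efficient.

The factor $\alpha B$ cannot be avoided. Under the $\ell_1$ cost, Theorem 3 forces $\Omega(\alpha B(H(u)+R^2B^2))$ mistakes on every learner. In the worst case over convex costs, the optimal coefficient of the hinge loss is therefore $\Theta(\alpha/\gamma)$, and the optimal separable bound is $\alpha R^2/\gamma^3$ up to a factor $O(\log(2\alpha/\gamma))$. In particular, the quadratic bound known for the Euclidean cost is false for general norms.

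## 2 RELATED WORK

### 2.1 Online Strategic Classification

Ahmadi et al. (2021) prove a bound of $(R+\alpha)^2B^2$ for the Euclidean cost on separable data. Their $\ell_1$ bound grows with the dimension and uses the signs of the target. Shen et al. (2024) treat more general norms. Each of their finite mistake bounds needs a further hypothesis: strict convexity of the norm, a margin larger than the manipulation radius, or a sign constraint on the target. To our knowledge, no dimension-free bound for a deterministic learner was known for an arbitrary norm, even on separable data.

The closest result on the hinge-loss question is Theorem A.6 of Ahmadi et al. (2023), which gives $2H(u)+2R\|u\|\sqrt T$ expected mistakes in $T$ rounds. That learner obtains unmanipulated examples by random exploration, so the examples must be chosen without seeing the realized classifier. Our bounds do not depend on the horizon, and the examples may depend on the classifier. Dong et al. (2018) and Chen et al. (2020) prove regret bounds under other models of the agents.

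For finite manipulation graphs, mistake bounds scale with the degree times the Littlestone dimension (Cohen et al., 2024; Ahmadi et al., 2024; Hutton et al., 2026). Our lower bound has a similar product form, realized by halfspaces and one fixed norm.

### 2.2 Games and Minimax Arguments

Playing the residual of a projection is the strategy of Blackwell (1956). Projecting onto a cube cancels the small coordinates of a vector. Balcan et al. (2023) use this perturbation to construct a pure equilibrium in adversarial training, observing that it is a best response even though it is not a vertex. Section 4 uses the same property for a general convex set, together with randomized rounding.

Appendix A combines minimax duality (Abernethy et al., 2009), sequential symmetrization (Rakhlin et al., 2015), and covers built from mistake-bounded learners (Zhang, 2002; Ben-David et al., 2009).

## 3 SETUP

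We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

**Assumption 1 (Known convex cost).** Acceptance is worth $1$ to an agent, and moving from $z$ to $x$ costs $\inf\{\lambda\ge0:x-z\in\lambda K\}$. The set $K\subset\mathbb R^d$ is compact and convex, contains $0$, and is known to the learner.

**Assumption 2 (Bounded data).** Every true point has $\|z\|\le R$, and every $\delta\in K$ has $\|\delta\|\le\alpha\le R$.

This includes all norms, asymmetric costs, and features that cannot be changed. A target with a bias is handled by appending a constant feature and using $K\times\{0\}$.

### 3.1 The Strategic Classification Game

Let $h(w)=\max_{\delta\in K}w^\top\delta$. Each round has three steps.

1. The learner posts $(w,b)$, which accepts $x$ when $w^\top x\ge b$.
2. An adversary who sees $(w,b)$ and the past chooses a point $z$ and a label $y\in\{-1,1\}$.
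3. The agent reports a best response $x$, and the learner observes $(x,y)$.

If $b-h(w)\le w^\top z<b$, the best response is
$$x=z+\frac{b-w^\top z}{h(w)}\,\delta,$$
where $\delta$ is any maximizer of $w^\top\delta$ over $K$. Otherwise $x=z$. Thus the agent is accepted exactly when $w^\top z+h(w)\ge b$. As in Ahmadi et al. (2021), an indifferent agent moves.

The game lasts any finite number of rounds. Let $M$ be the number of mistakes, and let
$$H(u)=\sum_t(1-y_tu^\top z_t)_+ .$$
The learner is given $R$, $\alpha$ and a bound $B\ge1/R$ on $\|u\|$. Throughout,
$$\rho=3+4\alpha B,\qquad N=\lceil64R^2B^2\rceil .$$

### 3.2 What a Mistake Reveals

**Definition 1 (Regular vector).** A vector $w$ is regular if $w^\top\delta$ has a unique maximizer over $K$. We denote the maximizer by $\delta(w)$.

Our learners post only regular vectors, so their guarantees hold however the agents break ties.

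**Lemma 1 (Rounding).** Let $\bar\delta$ maximize $\bar w^\top\delta$ over $K$, and let $\varepsilon>0$. There is a finitely supported random regular vector $w$ with $\|w-\bar w\|\le\varepsilon$ and $\|\mathbb E\,\delta(w)-\bar\delta\|\le\varepsilon$.

*Proof.* The subdifferential $\partial h(w)$ is the set of maximizers. Hence $w$ is regular exactly when $h$ is differentiable at $w$, and then $\nabla h(w)=\delta(w)$. For a finite convex function on $\mathbb R^d$, the subdifferential at $\bar w$ is the closed convex hull of the limits of gradients taken at points tending to $\bar w$ (Rockafellar, 1970, Theorem 25.6). Approximate $\bar\delta$ by a finite convex combination of such limits, and each limit by a gradient at a point within $\varepsilon$ of $\bar w$. ∎

In particular, regular vectors are dense. The first part of the next lemma is essentially the surrogate point of Ahmadi et al. (2021).

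**Lemma 2 (Feedback).** Let $w$ be regular, $\delta=\delta(w)$ and $b\in\{h(w),0\}$. After a mistake, the learner can compute a vector $g$ with $w^\top g\le0$ such that, for some unknown $\mu\in[0,1]$:

1. if $b=h(w)$, then $g=yz+\mu\delta$;
2. if $b=0$, then $g=yz-\mu\delta$.

In both cases $\|g\|\le2R$.

*Proof.* A rejected positive agent has $x=z$ and $w^\top z<b-h(w)\le0$, so we take $g=x$. An accepted negative agent has $w^\top x\ge b$ and $x=z+\lambda\delta$ with $\lambda\in[0,1]$. We take $g=\delta-x$ in the first case and $g=-x$ in the second. ∎

## 4 A PERCEPTRON FOR EVERY CONVEX COST

With threshold $h(w)$, the vector $g$ is a useful update as long as $u^\top\delta(w)$ is not too negative. Our algorithm keeps an iterate $v$ and splits it into its projection $\bar\delta$ onto $K$ and a short residual $\bar w$. The projection maximizes $\bar w^\top\delta$ over $K$, and $u^\top\bar\delta$ is close to $u^\top v$. We would therefore like to post $\bar w$ and have the agents move along $\bar\delta$.

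If $\bar\delta$ lies inside a face of $K$, we cannot make the agents use it. We round it to a direction that they will use, and we move the iterate by the same amount. This may destroy the correlation with $u$ without our noticing, so we restart at fixed intervals.

Let $\eta=\rho/(N\ln\rho)$ and $\Lambda_0=0$, and define the step sizes
$$\eta_k=\min\Big\{\frac{1+\Lambda_{k-1}}N,\ \eta\Big\},\qquad\Lambda_k=\Lambda_{k-1}+\eta_k .$$
Let $T$ be the first index with $1+\Lambda_T\ge\rho$. Each step either multiplies $1+\Lambda$ by $1+1/N\ge e^{1/(2N)}$ or adds $\eta$ to it. Hence
$$T\le2N\ln\rho+N\ln\rho+1\le4N\ln\rho .\tag{1}$$
Fix $\varepsilon>0$ with $\varepsilon\le R\eta_1$ and $8BT\varepsilon\le1$.

**Algorithm (Rounded Perceptron).** Repeat the following run. Set $v=0$, and for $k=1,\dots,T$:

1. Let $\bar\delta$ be the Euclidean projection of $v$ onto $K$, and let $\bar w=v-\bar\delta$.
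2. *Round.* Draw $w$ by Lemma 1 and set $v\leftarrow\delta(w)+\bar w$.
3. Post $(w,h(w))$ until a mistake occurs, and compute $g$ by Lemma 2.
4. *Update.* Set $v\leftarrow v+\eta_kg$.

For weighted $\ell_1$ and $\ell_\infty$ costs, the rounding is explicit. Draw a vertex $\delta$ of $K$ with mean $\bar\delta$, and take $w=\bar w+(\varepsilon/\alpha)\delta$. Every vertex that can be drawn is a maximizer for $\bar w$. For these two polytopes it is also the unique maximizer for the vector $\delta$, so $\delta(w)=\delta$. Each round then takes $O(d\log d)$ arithmetic operations.

**Theorem 1 (Rounded Perceptron).** For every fixed $u$ with $\|u\|\le B$ and every adversary,
$$\mathbb E[M]\le32\rho\,\mathbb E[H(u)]+8\rho N\ln\rho .$$

*Proof.* We first bound the residual. Let $\bar w_k$ be the residual after $k$ updates of a run, so that $\bar w_0=0$. Since $\delta(w)\in K$, we have $\|\bar w_k\|\le\|\bar w_{k-1}+\eta_kg\|$. Since $w^\top g\le0$, we have $\bar w_{k-1}^\top g\le2R\varepsilon\le2R^2\eta_k$. Therefore
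$$16B^2\big(\|\bar w_k\|^2-\|\bar w_{k-1}\|^2\big)\le128R^2B^2\eta_k^2\le2\eta_k(1+\Lambda_{k-1})\le(1+\Lambda_k)^2-(1+\Lambda_{k-1})^2 .$$
Summing gives
$$B\|\bar w_k\|\le(1+\Lambda_k)/4 .\tag{2}$$

When the current run has made $k$ updates, define the potential
$$\Phi=\big(u^\top v-\tfrac12\Lambda_k+\tfrac14\big)_+ .$$
Both before and after rounding, $v$ is a point of $K$ plus $\bar w_k$. By (2),
$$\Phi\le\big(\alpha B+\tfrac12-\tfrac14\Lambda_k\big)_+=\tfrac14(\rho-1-\Lambda_k)_+ .$$
Thus $\Phi\le\rho/4$ at all times, and $\Phi=0$ when a run ends. We set $\Phi=0$ before the first run. The potential changes in three ways.

**Start of a run.** It rises from $0$ to $1/4$.

**Rounding.** The conditional mean of $u^\top v$ changes by at most $B\varepsilon$. By Jensen's inequality, the conditional expected change in $\Phi$ is at least $-B\varepsilon$.

**Update.** Let $\ell$ be the hinge loss of $u$ on the misclassified agent. If $\Phi=0$ before update $k$, it cannot decrease. If $\Phi>0$, then (2) gives
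$$u^\top\delta(w)=u^\top v-u^\top\bar w_{k-1}>\tfrac12\Lambda_{k-1}-\tfrac14-\tfrac14(1+\Lambda_{k-1})\ge-\tfrac12 .$$
By Lemma 2, $u^\top g\ge yu^\top z-\frac12\ge\frac12-\ell$. The expression inside $\Phi$ therefore changes by $\eta_k(u^\top g-\frac12)\ge-\eta\ell$. In both cases $\Phi$ drops by at most $\eta\ell$, whichever agent the adversary chose.

Let $P$ be the number of runs started. There are at most $TP$ roundings, so summing all the changes gives
$$\frac\rho4\ \ge\ \Big(\frac14-BT\varepsilon\Big)\mathbb E[P]-\eta\,\mathbb E[H(u)]\ \ge\ \frac{\mathbb E[P]}8-\eta\,\mathbb E[H(u)] .$$
Hence $\mathbb E[P]\le2\rho+8\eta\,\mathbb E[H(u)]$. The theorem follows from $M\le TP$ and (1). ∎

## 5 A DETERMINISTIC LEARNER

In Theorem 1 the comparator is fixed before the learner's coins are tossed. We now obtain the same rate on every sequence and for all comparators at once.

After a mistake, put $g'=g-\delta$ in the first case of Lemma 2 and $g'=g+\delta$ in the second. Then $\|g'\|\le2R$, and $yz$ lies on the segment from $g$ to $g'$. For the pair $G=(g,g')$, define
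$$\ell(v,G)=\big(1-\max(v^\top g,v^\top g')\big)_+,\qquad\psi(v,G)=\big(\ell(v,G)-\tfrac12\big)_+ .$$
The learner can compute both functions, and
$$\ell(u,G)\le(1-yu^\top z)_+ .\tag{3}$$

These losses are not convex in $v$, so we keep a distribution over candidate vectors. The main step turns that distribution into a single halfspace. We look for a subset of the candidates such that, when we post its mean, the agents move in a direction that agrees with the members of that same subset.

**Lemma 3 (From a distribution to a halfspace).** Let $\pi$ be a finitely supported distribution on $\{\|v\|\le B\}$. There are a regular $w$ and a threshold $b\in\{h(w),0\}$ such that every mistake yields a pair $G$ with
$$\mathbb E_{v\sim\pi}\,\psi(v,G)\ge\frac1{3\rho}.$$

*Proof.* Let $F(\delta)=\mathbb E(v^\top\delta)_+$, and let $\delta^*$ maximize $F$ over $K$. Below, $\varepsilon>0$ is sufficiently small.

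**Case 1: $F(\delta^*)\le1/4$.** Take a regular $w$ within $\varepsilon$ of $\mathbb Ev$, and let $b=0$ and $\delta=\delta(w)$. Then $\max(v^\top g,v^\top g')=v^\top g+(v^\top\delta)_+$. Since $w^\top g\le0$,
$$\mathbb E\psi(v,G)\ge\tfrac12-(\mathbb Ev)^\top g-F(\delta)\ge\tfrac14-2R\varepsilon\ge\frac1{3\rho}.$$

**Case 2: $F(\delta^*)>1/4$.** Let $A=\{v:v^\top\delta^*>0\}$ and $w^*=\mathbb E[v\mathbf 1_A]$. Since $v^\top\delta^*\le\alpha B$, we have $\pi(A)>1/(4\alpha B)$. Take a regular $w$ within $\varepsilon$ of $w^*$, and let $b=h(w)$ and $\delta=\delta(w)$. From $w^\top\delta\ge w^\top\delta^*$ we get
$$w^{*\top}\delta\ge w^{*\top}\delta^*-2\alpha\varepsilon=F(\delta^*)-2\alpha\varepsilon .$$
The maximality of $\delta^*$ now gives
$$\mathbb E[\mathbf 1_A(v^\top\delta)_-]=\mathbb E[\mathbf 1_A(v^\top\delta)_+]-w^{*\top}\delta\le F(\delta)-F(\delta^*)+2\alpha\varepsilon\le2\alpha\varepsilon .$$
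In this case $\max(v^\top g,v^\top g')=v^\top g+(v^\top\delta)_-$. Keeping only the candidates in $A$,
$$\mathbb E\psi(v,G)\ge\frac{\pi(A)}2-w^{*\top}g-2\alpha\varepsilon\ge\frac1{8\alpha B}-2(R+\alpha)\varepsilon\ge\frac1{3\rho}.\qquad∎$$

It remains to choose distributions with small total loss. We prove the next lemma in Appendix A.

**Lemma 4 (Learning from pairs).** For every $T$, there is a deterministic rule that maps $G_1,\dots,G_{t-1}$ to a finitely supported distribution $\pi_t$ on $\{\|v\|\le B\}$ and has the following property. For all pairs $G_1,\dots,G_T$ of vectors of norm at most $2R$, and all $\|u\|\le B$,
$$\sum_{t=1}^T\mathbb E_{v\sim\pi_t}\psi(v,G_t)\le12\sum_{t=1}^T\ell(u,G_t)+8N\ln\big(44(1+T/N)\big)+1 .$$

**Theorem 2 (Deterministic mistake bound).** There are a universal constant $C$ and a deterministic learner such that, on every sequence and for every $u$ with $\|u\|\le B$,
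$$M\le72\rho\,H(u)+C\rho N\ln\rho .$$

*Proof.* Choose an integer $\tau=O(\rho\ln\rho)$ with $\tau\ge6\rho\,(8\ln(44(1+\tau))+1)$, and let $T=N\tau$. Run the rule of Lemma 4, advancing it only on mistakes and restarting it after every $T$ mistakes. For the current distribution, post the halfspace given by Lemma 3.

Consider a completed block of $T$ mistakes, and let $H'$ be the hinge loss of $u$ on it. Lemmas 3 and 4 and inequality (3) give
$$\frac T{3\rho}\le12H'+\frac T{6\rho},$$
so $T\le72\rho H'$. We sum over the completed blocks and add $T$ for the last block. ∎

## 6 THE CUBIC RATE IS NECESSARY

Let $K=\{\delta:\|\delta\|_1\le\alpha\}$. We assume that agents move along a single coordinate. Ties may be broken by any fixed rule that depends on the posted classifier, such as taking the smallest index, and the learner may know the rule.

**Theorem 3 (Lower bound for the $\ell_1$ cost).** Let $\alpha B\ge96$, $n=\lfloor\alpha B/96\rfloor$, $m=\lfloor R^2B^2/400\rfloor$ and $d=n+m$. For every $L\ge0$ and every learner, possibly randomized, there are a fixed $u$ with $\|u\|\le B$ and an adversary such that $H(u)\le L$ always, and
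$$\mathbb E[M]\ge\frac n2\Big(\frac m4+\Big\lfloor\frac L3\Big\rfloor\Big)=\Omega\big(\alpha B\,(L+R^2B^2)\big).$$

*Proof.* We build $n$ possible targets, each carrying $m$ hidden signs, and refer to the game with the $j$-th target as world $j$. Every round will be a mistake that looks the same in all worlds. Each round uses up signs or hinge loss in at most one world.

**The targets.** Denote the standard basis by $e_1,\dots,e_n,e'_1,\dots,e'_m$, and let $\mathbf 1=\sum_{j\le n}e_j$. Draw independent uniform signs $\sigma_{ji}$ and set
$$u_j=\frac B2\Big(e_j-\frac{\mathbf 1}{3n}\Big)+\frac{16}R\sum_{i=1}^m\sigma_{ji}e'_i,\qquad f_j=\frac2B\Big(e_j+\frac{\mathbf 1}{2n}\Big),\qquad p=\sum_{j=1}^nf_j .$$
Then $\|u_j\|^2\le B^2/4+256m/R^2\le B^2$. Direct computation gives
$$u_j^\top f_k=\mathbf 1\{j=k\},\qquad u_j^\top p=1,\qquad\|f_j\|_1=\frac3B\le\frac\alpha{32n}.$$

**One round.** Given $(w,b)$, let $S=w^\top p$. If $b>h(w)+S$, we send the positive agent $p$, who is rejected. If $b\le h(w)-S$, we send the negative agent $-p$, who is accepted. Neither has hinge loss in any world.

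Otherwise $h(w)-S<b\le h(w)+S$, so $S>0$. Let $\delta$ be the vertex of $K$ that the agents use. Rescale $(w,b)$ so that $\|w\|_\infty=1$. Then $h(w)=\alpha$ and $S\le3n/B\le\alpha/32$. We will choose a vector $q$, the same in all worlds, with
$$\|q\|\le3R/8,\qquad w^\top q\ge2S .\tag{4}$$
Let $\theta=2S/(w^\top q)\in(0,1]$. In world $j$ we send the negative agent
$$z_j=\theta q-p+\mu_j\delta,\qquad\mu_j=\tfrac12\mathbf 1\{u_j^\top\delta<0\}.$$
Its norm is at most $3R/8+\alpha/32+\alpha/2\le R$, and its score satisfies
$$b-\alpha\le S\le w^\top z_j\le S+\alpha/2<\alpha-S<b .$$
So every $z_j$ moves along $\delta$ to the boundary and is accepted. The points $z_j$ differ only by multiples of $\delta$, so they all report the same $x$. The hinge loss in world $j$ is
$$(1+u_j^\top z_j)_+\le\big(u_j^\top q-\tfrac12(u_j^\top\delta)_-\big)_+ .\tag{5}$$

We now choose $q$. In each case, the norm bound in (4) follows from $\|f_j\|\le\alpha/(32n)$.

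**Case 1: $\delta=\pm\alpha e'_i$.** Take $q=\pm\frac R4e'_i-4p$, with the same sign. Then $w^\top q=R/4-4S\ge2S$, and $u_j^\top q\le0$ for all $j$.

**Case 2: $\delta=-\alpha e_k$.** Here $w_k=-1$, so $w^\top f_k\le-1/B$. Take $q=-6nf_k$. Then $w^\top q\ge6n/B\ge2S$, and $u_j^\top q\le0$ for all $j$.

**Case 3: $\delta=\alpha e_k$ and $w^\top f_k\le3S/4$.** Take $q=8(p-f_k)$, so that $w^\top q\ge2S$ and $u_k^\top q=0$. For $j\ne k$ we have $u_j^\top q=8$, while $\frac12(u_j^\top\delta)_-=\alpha B/(12n)\ge8$. Thus (5) vanishes in every world.

**Case 4: $\delta=\alpha e_k$ and $w^\top f_k>3S/4$.** We charge this round to world $k$. We inspect the previously uninspected signs $\sigma_{ki}$ in order, until we find one that differs from $\operatorname{sign}(w^\top e'_i)$, where $\operatorname{sign}(0)=1$.

If we find one, take
$$q=4(2f_k-p)-\tfrac R4\sigma_{ki}e'_i .$$
Then $w^\top q\ge4(3S/2-S)=2S$. Also $u_k^\top q=4-4=0$, and $u_j^\top q\le-4+4=0$ for $j\ne k$.

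If the signs of world $k$ run out, take $q=3f_k$. Then $w^\top q\ge2S$, and the hinge loss is at most $3$ in world $k$ and zero in the others.

**Counting.** Each sign is uniform and independent of the interaction before it is inspected. We may therefore couple the outcomes of the inspections with independent fair bits $\xi_{ki}\in\{0,1\}$, where $1$ means that the sign differs. Put
$$Q_k=\sum_{i=1}^m\xi_{ki}+\lfloor L/3\rfloor .$$
World $k$ has total hinge loss at most $L$ as long as it has been charged at most $Q_k$ times.

In world $k$, the adversary stops just before charge number $Q_k+1$, or after $T_0=n(m+\lfloor L/3\rfloor)$ rounds, whichever comes first. It can recognize that charge, since all signs of world $k$ have been inspected by then. Let $M_k$ be the number of rounds played, all of which are mistakes. With the same coins for the learner, the worlds share one transcript until they stop. We claim that
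$$M_k\ge\sum_{j:\,M_j\le M_k}Q_j .$$
If $M_k<T_0$, then each world $j$ in the sum has been charged $Q_j$ times by round $M_k$, and no round is charged twice. If $M_k=T_0$, the claim follows from $T_0\ge\sum_jQ_j$.

Summing over $k$ gives $\sum_kM_k\ge\frac12\sum_{j,k}\min(Q_j,Q_k)$. Moreover,
$$\mathbb E\min(Q_j,Q_k)\ge\sum_i\mathbb E\min(\xi_{ji},\xi_{ki})+\lfloor L/3\rfloor\ge m/4+\lfloor L/3\rfloor .$$
Averaging over $k$ and the signs yields a fixed target with the stated bound. ∎

## 7 DISCUSSION

Every known convex cost admits a mistake bound in terms of the hinge loss of the unmanipulated data, with no dependence on the dimension or the horizon. The plain $\ell_1$ cost is, up to a logarithm, the hardest such cost.

Our bounds match up to constants in the hinge-loss term, but they differ by a factor $\log\rho$ in the additive term. The deterministic learner comes from a minimax argument, and we do not know whether its rate can be attained deterministically in polynomial time. The lower bound concerns learners that post halfspaces, and for randomized learners it uses the adversary's view of the posted classifier. It also leaves open the exact rate for other particular costs, such as $\ell_\infty$.

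## A LEARNING FROM PAIRS

*Proof of Lemma 4.* The losses $\ell$ and $\psi$ are uniformly continuous on their compact domain. We may therefore round the pairs and the comparator to finite nets $\mathcal G$ and $V$, at a total cost of at most $1$ in the inequality. It suffices to prove the bound on these nets without the final $+1$.

**Minimax.** Consider a finite zero-sum game. One player chooses maps $v_t:\mathcal G^{t-1}\to V$ for $t\le T$. The other chooses $(G_1,\dots,G_T,u)\in\mathcal G^T\times V$. The first player pays
$$\sum_t\psi(v_t,G_t)-12\sum_t\ell(u,G_t).$$
A mixed strategy of the first player defines a deterministic rule, in which $\pi_t$ is the law of $v_t(G_{<t})$. By the minimax theorem, it suffices to find a good response to each distribution of $(G_1,\dots,G_T,u)$.

Fix such a distribution. Let $D_t$ be the conditional law of $G_t$ given $G_{<t}$, and let $v_t$ minimize $\mathbb E_{G\sim D_t}\psi(v,G)$ over $V$. Given $(G_1,\dots,G_T,u)$, draw $\tilde G_t\sim D_t$ independently for each $t$. Then
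$$\mathbb E\,\psi(v_t,G_t)\le\mathbb E\,\psi(u,\tilde G_t).\tag{6}$$
Given $(G_{<t},\tilde G_{<t})$, the variables $G_t$ and $\tilde G_t$ are independent and have the same law.

**A cover at scale $s$.** Fix $s>0$. The pairs $G_t$ and $\tilde G_t$ contain four vectors. List these vectors and their negatives in lexicographic order as $c_{t,1},\dots,c_{t,8}$. The list does not change when $G_t$ and $\tilde G_t$ are swapped.

A *code* is a sequence of at most $k=\lfloor N/s^2\rfloor$ entries $(r,i)\in[T]\times[8]$, with $r$ nondecreasing. It defines the vectors
$$a_t=\frac s{16R^2}\sum_{\text{entries }(r,i):\ r\le t}c_{r,i}.$$
There are at most $8^k\binom{T+k}k$ codes. Since $x\mapsto x\ln(8e(1+T/x))$ is increasing, the logarithm of their number is at most
$$\Gamma_s=\frac N{s^2}\ln\Big(8e\Big(1+\frac{Ts^2}N\Big)\Big).$$

For every outcome, some code satisfies $|(u-a_t)^\top c_{t,i}|\le s/4$ for all $t$ and $i$. To find it, start from $a=0$. In round $t$, while some $c=c_{t,i}$ has $(u-a)^\top c>s/4$, add $sc/(16R^2)$ to $a$ and record $(t,i)$. Each addition lowers $\|u-a\|^2$ by at least
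$$\frac{s^2}{32R^2}-\frac{s^2}{64R^2}=\frac{s^2}{64R^2},$$
so there are at most $k$ additions. For this code, $\ell(a_t,\cdot)$ and $\ell(u,\cdot)$ differ by at most $s/4$ on both $G_t$ and $\tilde G_t$.

**Symmetrization.** For a fixed code, let
$$I_t=\mathbf 1\{\ell(a_t,G_t)>3s/4\},\qquad\tilde I_t=\mathbf 1\{\ell(a_t,\tilde G_t)>3s/4\}.$$
Condition on the past and on the unordered pair $\{G_t,\tilde G_t\}$. This determines $a_t$, and the two orders are equally likely. Since $(e^{1/2}+e^{-3/2})/2<1$, the conditional expectation of $\exp((\tilde I_t-3I_t)/2)$ is at most $1$. Multiplying over $t$, summing over the codes and applying Jensen's inequality gives
$$\mathbb E\max_{\text{codes}}\sum_t(\tilde I_t-3I_t)\le2\Gamma_s .$$
Applying this to the code that approximates $u$, we obtain
$$\sum_t\Pr[\ell(u,\tilde G_t)>s]\le3\sum_t\Pr[\ell(u,G_t)>s/2]+2\Gamma_s .\tag{7}$$

**Summing over scales.** Let $s$ range over $\{\frac12,1,2,4,\dots\}$. For every $\ell\ge0$,
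$$(\ell-\tfrac12)_+\le\sum_ss\,\mathbf 1\{\ell>s\},\qquad\sum_ss\,\mathbf 1\{\ell>s/2\}\le4\ell .$$
Also $\sum_s1/s=4$ and $\sum_s(\ln s)_+/s=2\ln2$, so
$$\sum_s2s\Gamma_s\le2N\sum_s\frac{\ln(8e(1+T/N))+2(\ln s)_+}s=8N\ln\big(16e(1+T/N)\big).$$
Multiply (7) by $s$, sum over $s$, and use (6) and $16e<44$. This gives
$$\mathbb E\sum_t\psi(v_t,G_t)\le12\,\mathbb E\sum_t\ell(u,G_t)+8N\ln\big(44(1+T/N)\big),$$
as required. ∎
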